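\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sr}{\mathsf{r}}
\newcommand{\sB}{\mathsf{b}}
\newcommand{\sP}{\mathsf{p}}
\newcommand{\sH}{\mathsf{h}}

\title{Memory in Major-Minor Mean Field Games of Stopping:\\ Sharp Worst-Case Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-0.5in}

\begin{abstract}
Yu, Zhang, Zhang and Zhou obtain equilibria of discrete-time major-minor mean field games of stopping as functions of the major player's whole path. This paper asks how much of the path is needed when the state and action spaces are finite, the data are Markovian and the players observe the current population exactly. For every horizon $T\ge2$, we construct a game with two major states, seven minor states and affine rewards, strongly monotone for the minor players, whose unique relaxed equilibrium needs $2^{T-1}$ memory states, the largest possible number. On an open set of continuous rewards around a second example, every relaxed equilibrium, and every entropy-regularized equilibrium with a small parameter, needs the same memory. We then consider well-supported $\eps$-equilibria of games with bounded rewards, $d\ge2$ minor states, a fixed horizon $T\ge5$ and any finite number of major states and actions. The worst-case number of memory states is of order exactly $\eps^{-(d+1)}$. It is of order $\eps^{-d}$ if the major player cannot control her state.
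\end{abstract}

\section{Introduction}

Mean field games (MFG), introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}, owe much of their tractability to one idea: a large population can be summarized by its current distribution. Games in which the players choose stopping times were studied by Nutz \cite{Nutz}, by Carmona, Delarue and Lacker \cite{CDL} and, through linear programming, by Bouveret, Dumitrescu and Tankov \cite{BDT}. An entropy-regularized theory is developed in \cite{DDFX}.

A common noise or a major player makes the distribution random. Existence theorems for stopping games then produce equilibria that are functions of the entire history of the common randomness; see Dumitrescu, Leutscher and Tankov \cite{DLT} and Ferrari and Pajola \cite{FP}. Our starting point is the work of Yu, Zhang, Zhang and Zhou \cite{YZZZ}. They replace the state of the major player by her path, prove the existence of entropy-regularized equilibria on the path space, and obtain a relaxed equilibrium as the regularization vanishes. Their model allows path-dependent data. For Markovian data one would hope for a better conclusion: an equilibrium that depends only on the current major state and the current population, or on these and a short summary of the past.

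Such a conclusion would matter for computation. In a related major-minor model, Cui et al.\ \cite{Cui} use Markov policies in their algorithm because the number of histories is exponential, and they describe existence in that class as a difficult question. For finite-state games without a major player, H\"ofer, Soner and Y{\i}lmaz \cite{HSY} obtain Markov perfect equilibria on every horizon with finitely many players, and on short horizons in the mean field limit.

The present paper determines how far the existence theorems of \cite{YZZZ} can be improved in this direction. The players may use time, the current major state and the exact current population for free, and we count the states of the additional memory they need (Definition \ref{def:memory}). With major state space $S^0$ and horizon $T$, storing the whole path takes $|S^0|^{T-1}$ states. We obtain three results, all for finite state and action spaces.

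First, the whole path can be necessary. Theorem \ref{thm:affine} gives a game with $|S^0|=2$ and seven minor states whose unique relaxed equilibrium needs $2^{T-1}$ memory states. Its kernels do not depend on the mean field, its rewards are affine, and the minor players' rewards are strongly monotone. With an exogenous common noise in place of the major player, these properties would force a Markov equilibrium. The regularized equilibria of this game are all Markov, so memory can jump from its smallest to its largest value in the vanishing entropy limit.

Second, neither regularization nor a small perturbation of the rewards removes the obstruction in general. Theorem \ref{thm:robust} gives, for the same kernels, an open ball of continuous rewards on which every relaxed equilibrium, and every regularized equilibrium with parameter $\lambda\le1/(16T)$, needs $2^{T-1}$ memory states. The radius of the ball is exponentially small in $T$.

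Third, we find the exact exponent for approximate equilibria in the well-supported sense, in which every action that is used is $\eps$-optimal. Fix $d\ge2$ minor states and a horizon $T\ge5$, bound the rewards by one, and let the numbers of major states and actions be arbitrary. By Theorem \ref{thm:sharp}, the worst-case memory is of order $\eps^{-(d+1)}$, against $\eps^{-d}$ when the major state is uncontrolled. A strategic major player thus costs exactly one dimension.

The closest earlier work is in economics. That equilibria on the natural state space may fail to exist, because different histories call for different continuations from the same state, goes back to Peleg and Yaari \cite{PY}; see Kubler and Schmedders \cite{KS} and Santos \cite{Santos} for competitive economies. The classical remedy is to add continuation values to the state \cite{APS,DGMM}, as Miao \cite{Miao} does for a continuum of agents with aggregate shocks. Our upper bound adapts the argument of Kalai and Stanford \cite{KaSt}, who round continuation values in repeated games to obtain finite automata. The contribution here lies in the lower bounds, which show that the whole path, and every coordinate of the continuation value, can be needed. We know of no earlier bounds of this kind for MFG.

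Section \ref{sect:pf} recalls the model and defines memory. Sections \ref{sect:relaxed}, \ref{sect:regul} and \ref{sect:approx} prove the three results in turn, and Appendix \ref{app} proves two elementary lemmas.

\paragraph{Notations}
For a finite set $E$, we write $\cP(E)$ and $\cP^{\rm sub}(E)$ for the probability and subprobability vectors on $E$, and $\delta_e$ for the unit mass at $e$. The letter $s$ always denotes a sign $\pm1$. We set $v^+=\max\{v,0\}$ and write $[v]_c$ for the projection of $v\in\mathbb R$ onto $[-c,c]$.

\section{Problem Formulation}\label{sect:pf}

We use the model of \cite[Section 2]{YZZZ} with finite spaces and Markovian data. The horizon is $T\ge2$. The major player has state $Z_t\in S^0$ and action set $A$. A minor player has state $X_t\in S$, and $d=|S|$. The path of the major player is $U_t=(Z_0,\dots,Z_t)\in W_t:=(S^0)^{t+1}$. The last entry of $u\in W_t$ is denoted by $z_t$.

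\subsection{Transition Laws and Rewards}

The initial states are independent, with laws $P^0_0$ and $P_0$. The transition kernels are $P^0_{t+1}(z,a,m;z')$ and $P_{t+1}(x,z,m;x')$. The major player has running rewards $f^0_t(z,a,m)$ and terminal reward $g^0(z,\mu)$. A minor player receives $f_t(x,z,m)$ if she continues at time $t<T$, and $g_t(x,z,\mu)$ if she stops at time $t\le T$. Here $m,\mu\in\cP^{\rm sub}(S)$ describe the minor players who continue and who stop at that time. All data are continuous in the measure argument. A \emph{game} always means data of this form, so the standing assumptions of \cite{YZZZ} hold.

A \emph{profile} $\xi=(\alpha,m,\mu)$ consists of maps $\alpha_t:W_t\to\cP(A)$ and $m_t:W_t\to\cP^{\rm sub}(S)$ for $t<T$, and $\mu_t:W_t\to\cP^{\rm sub}(S)$ for $t\le T$. With $m_T=0$, the population present at time $t$ is
\[
\nu_t(u):=m_t(u)+\mu_t(u).
\]
The major state moves according to $\pi^0_{t+1}(u;z')=\sum_a\alpha_t(u)(a)P^0_{t+1}(z_t,a,m_t(u);z')$. A path is \emph{reachable} if it has positive probability. The profile is \emph{consistent} if, on reachable paths,
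\begin{equation}\label{eq:forward}
\nu_0=P_0,\qquad \nu_{t+1}(u,z')=\sum_{x}m_t(u)(x)\,P_{t+1}(x,z_t,m_t(u);\cdot).
\end{equation}

\subsection{Equilibria}

Given a profile, put $V^0_T(u)=g^0(z_T,\mu_T(u))$ and $V_T(x,u)=g_T(x,z_T,\mu_T(u))$. For $t<T$, define
\begin{align*}
Q^0_t(u,a)&=f^0_t(z_t,a,m_t(u))+\sum_{z'}P^0_{t+1}(z_t,a,m_t(u);z')\,V^0_{t+1}(u,z'),\\
C_t(x,u)&=f_t(x,z_t,m_t(u))+\sum_{x',z'}P_{t+1}(x,z_t,m_t(u);x')\,\pi^0_{t+1}(u;z')\,V_{t+1}(x',(u,z')),\\
V^0_t(u)&=\max_aQ^0_t(u,a),\qquad V_t(x,u)=\max\{C_t(x,u),\,g_t(x,z_t,\mu_t(u))\}.
\end{align*}
The \emph{advantage} of continuing is $\Delta_t(x,u):=C_t(x,u)-g_t(x,z_t,\mu_t(u))$.

\begin{definition}[$\eps$-Equilibrium]\label{def:eq}
Let $\eps\ge0$. A consistent profile is an $\eps$-equilibrium if, for all $t<T$, all reachable $u\in W_t$, and all $a\in A$ and $x\in S$,
\begin{gather}
\alpha_t(u)(a)>0\ \Longrightarrow\ Q^0_t(u,a)\ge V^0_t(u)-\eps,\label{eq:major}\\
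m_t(u)(x)>0\ \Longrightarrow\ \Delta_t(x,u)\ge-\eps,\qquad
\mu_t(u)(x)>0\ \Longrightarrow\ \Delta_t(x,u)\le\eps.\label{eq:minor}
\end{gather}
\end{definition}

This is the well-supported notion of approximation, familiar from finite games \cite{DGP}.

\begin{lemma}\label{lem:dpp}
The relaxed equilibria of \cite[Definition 2.4]{YZZZ} are the $0$-equilibria. The $\lambda$-regularized equilibria of \cite[Definition 2.9]{YZZZ} are the consistent profiles that satisfy \eqref{eq:minor} with $\eps=0$ and $\alpha_t(u)(a)\propto\exp(Q^0_t(u,a)/\lambda)$, where now $V^0_t=\lambda\ln\sum_a\exp(Q^0_t(\cdot,a)/\lambda)$ for $t<T$. In both cases the minor players' behavior after any reachable path is optimal from that path on.
\end{lemma}

When $|A|=2$, both kinds of equilibria exist by \cite[Theorems 4.4 and 5.3]{YZZZ}. Relaxed equilibria also exist for larger finite $A$. Indeed, \cite[Theorem 5.3]{YZZZ} covers a full-dimensional simplex of actions with data that are Lipschitz in the action, so one can extend the data affinely to $\cP(A)\subset\mathbb R^{|A|-1}$ and take barycenters. For $|A|=1$, duplicate the action.

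\subsection{Memory}

\begin{definition}[Memory]\label{def:memory}
The memory of a consistent profile is the least $K$ for which there are labels $R_t(u)\in\{1,\dots,K\}$, $t<T$, with $R_0\equiv1$, and maps $F_t,\sigma_t$ such that, on reachable paths,
\[
(\alpha_t(u),m_t(u))=F_t\big(R_t(u),z_t,\nu_t(u)\big),\qquad
R_{t+1}(u,z')=\sigma_t\big(R_t(u),z_t,\nu_t(u),z'\big).
\]
The profile is \emph{Markov} if its memory is $1$.
\end{definition}

No regularity is required of $F_t$ or $\sigma_t$. Taking $(z_0,\dots,z_{t-1})$ as the label shows that the memory is at most $|S^0|^{T-1}$. Our lower bounds use the usual counting argument for automata.

\begin{lemma}\label{lem:count}
Consider a consistent profile and $N$ reachable paths in $W_t$, $t<T$, with the same $z_t$ and the same $\nu_t$. Suppose that for any two of them, $u$ and $u'$, there is a possibly empty continuation $v$ such that $(u,v)$ and $(u',v)$ are reachable and the profile differs at these two paths. Then the memory is at least $N$.
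\end{lemma}

The difficulty in applying Lemma \ref{lem:count} is that $\nu_t$ is a continuous variable and could itself store the path. Each of our games must force the future to depend on the past while forcing $\nu_t$ to be \emph{exactly} independent of it.

\section{Memory of Relaxed Equilibrium}\label{sect:relaxed}

In the following game, minor players can bet on the product of any past coin toss and the major player's last move, and the major player is on the other side of all the bets.

\subsection{A betting game}\label{sect:betting}

Let $S^0=A=\{-1,1\}$. Whatever the actions, $Z_0,\dots,Z_{T-1}$ are independent uniform signs. The last state $Z_T$ is the action taken at time $T-1$. Thus all paths up to time $T-1$ are reachable. Put
\[
S=\{\sr,\sB^+,\sB^-,\sP^+,\sP^-,\sH^+,\sH^-\},\qquad w=\frac1{4T},\qquad c_t=2^{-t-2}.
\]
The letters stand for reserve, bettor, pending and holder. Initially each of $\sB^\pm,\sH^\pm$ has mass $w$ and the rest is in $\sr$. From time $t$ to $t+1$, a continuing player moves by
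\[
\sB^s\to\sP^s,\qquad \sP^s\to\sH^{sZ_t},\qquad \sH^s\to\sH^s.
\]
For $t\le T-3$, a player in $\sr$ moves to each of $\sB^\pm$ with probability $w/(1-(2t+4)w)$. In all other cases she stays in $\sr$. If nobody stops before $T$, the population follows a flow $\bar\nu_t$. This flow is deterministic, because $\sP^+$ and $\sP^-$ have equal mass. It satisfies $\bar\nu_t(\sB^s)=w$ for $t\le T-2$ and $\bar\nu_{T-1}(\sr)=1/2$.

The \emph{basic rewards} depend on a parameter $\delta\ge0$. For the minor players, $f_t=0$ and
\[
g_0(\sH^s,z)=sc_0z-\delta,\qquad g_t(\sB^s,z)=sc_{t+1}-\delta\quad(t\le T-2),\qquad g_T(\sH^s,z)=sz.
\]
All other stopping rewards are $-2$ before time $T$ and $0$ at time $T$. For the major player, $g^0=0$, $f^0_t(z,a,m)=a$ for $t\le T-2$, and
\[
f^0_{T-1}(z,a,m)=-aG(z,m),\qquad G(z,m):=\frac1w\sum_ss\big(m(\sH^s)+z\,m(\sP^s)\big).
\]

Given a profile, write $G$ for $G(Z_{T-1},m_{T-1}(U_{T-1}))$, and let $y:=\mE[Z_T\mid U_{T-1}]$ be the mean of the last action. By the martingale representation on a binary tree,
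\begin{equation}\label{eq:beta}
y=y^*+\sum_{t=0}^{T-1}\beta_tZ_t,\qquad\text{where}\quad y^*:=\sum_{t=0}^{T-1}c_tZ_t,
\end{equation}
$\beta_0$ is a function of $Z_0$, and $\beta_t$ is a function of $U_{t-1}$ for $t\ge1$. On the $2^T$ paths, $y^*$ takes distinct values, namely the odd multiples of $2^{-T-1}$ in $(-1/2,1/2)$.

\emph{Cohort $(t,s)$} consists of the players in $\sH^{sZ_0}$ at time $0$ if $t=0$, and of the players in $\sB^s$ at time $t-1$ if $1\le t\le T-1$. A member receives $sc_t-\delta$ by stopping at once and $sZ_tZ_T$ by waiting until $T$. Under the basic rewards all values $V_t$ are at least $-1$, so the reward $-2$ is never optimal. Hence
\begin{equation}\label{eq:adv}
\text{the advantage of continuing for cohort $(t,s)$ is}\quad s\beta_t+\delta.
\end{equation}

\subsection{The monotone example}

\emph{Game I} is obtained by taking $\delta=0$ and adding congestion costs to the basic rewards. We subtract $m(x)-\bar\nu_t(x)$ from $f_t$ and $\mu(x)$ from $g_t$ for $t<T$, and we subtract $\mu(x)-\bar\nu_T(x)$ from $g_T$. All rewards are affine in the measure argument. The minor players' rewards are strongly monotone in the sense of Lasry and Lions:
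\[
\sum_x\big(f_t(x,z,m)-f_t(x,z,m')\big)\big(m(x)-m'(x)\big)=-|m-m'|^2,
\]
and likewise for $g_t$.

\begin{lemma}\label{lem:unique}
In Game I, let $\xi,\xi'$ be two relaxed equilibria, or two $\lambda$-regularized equilibria with the same $\lambda>0$. Let $t<T$, and let $u,u'\in W_t$ have the same last entry and satisfy $\nu_t(u)=\nu'_t(u')$. Then $(m,\mu)$ after $u$ and $(m',\mu')$ after $u'$ coincide on reachable paths, from time $t$ on.
\end{lemma}

\begin{proof}
Regard both continuation flows $\theta=(m_k,\mu_k)_{k\ge t}$ and $\theta'=(m'_k,\mu'_k)_{k\ge t}$ as functions of the signs $Z_{t+1},\dots,Z_{T-1}$. This is possible because, by \eqref{eq:forward}, the terminal population on reachable paths does not depend on $Z_T$. Both flows solve \eqref{eq:forward} from the same population, and the minor kernel does not depend on the mean field. So each is a feasible deviation from the other.

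Let $\langle\theta,\theta'\rangle=\mE\sum_{k\ge t}(m_k\cdot m'_k+\mu_k\cdot\mu'_k)$. Against $(\theta,y)$, a feasible flow $\vartheta$ earns
\[
\Lambda(\vartheta)+w\,\mE[y\,G(\vartheta)]-\langle\theta,\vartheta\rangle,
\]
where the linear functional $\Lambda$ depends only on $(t,z_t)$. By Lemma \ref{lem:dpp}, $\theta$ earns at least as much as $\theta'$. Adding the symmetric inequality gives
\[
\langle\theta-\theta',\theta-\theta'\rangle\le w\,\mE[(y-y')(G-G')].
\]
In a relaxed equilibrium $y$ maximizes $-yG$ over $[-1,1]$, and in a regularized one $y=-\tanh(G/\lambda)$. In either case $(y-y')(G-G')\le0$, so $\theta=\theta'$.
\end{proof}

\begin{theorem}\label{thm:affine}
For every $T\ge2$, Game I has the following properties.
\begin{enumerate}[\upshape(i)]
\item There is a unique relaxed equilibrium. Its population flow is the deterministic flow $\bar\nu$, its last action has mean $y^*$, and its memory is $2^{T-1}$.
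\item For every $\lambda>0$ there is a unique $\lambda$-regularized equilibrium, and it is Markov. As $\lambda\to0$ it converges to the relaxed equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Consider the profile in which nobody stops before $T$, the major player takes action $1$ before time $T-1$, and $y=y^*$. The congestion costs vanish, so all cohorts are indifferent by \eqref{eq:adv}. Since $G=0$, the major player is indifferent at time $T-1$. This profile is therefore a relaxed equilibrium.

By Lemma \ref{lem:unique} with $t=0$, every relaxed equilibrium has the same flow on reachable paths. Its congestion costs thus vanish there, and \eqref{eq:adv} applies. Both cohorts $(t,\pm1)$ continue, so $\pm\beta_t\ge0$ for each $t$. Hence $y=y^*$, and all paths are reachable. Action $1$ is strictly optimal before time $T-1$, which completes the proof of uniqueness. The $2^{T-1}$ paths in $W_{T-1}$ ending in $1$ have the same population and distinct values of $y$, and Lemma \ref{lem:count} gives the memory.

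(ii) Here $\alpha_t(a)\propto e^{a/\lambda}$ for $t\le T-2$, and $y=-\tanh(G/\lambda)$. Lemma \ref{lem:unique} with $t=0$ gives uniqueness. With $\xi'=\xi$, it shows that $m_t(u)$, and hence $\alpha_t(u)$, is a function of $(z_t,\nu_t(u))$. Finally, \eqref{eq:forward} and \eqref{eq:minor} pass to any limit point as $\lambda\to0$. In the limit, action $1$ is taken before time $T-1$, and $y=-\operatorname{sgn}G$ wherever $G\ne0$. Every limit point is thus the relaxed equilibrium, and compactness gives convergence.
\end{proof}

\begin{remark}
The major player's choice is essential. Suppose that the kernels depend on neither $a$ nor $m$, and that the minor rewards are strictly monotone. The proof of Lemma \ref{lem:unique} without the term in $y$ is then the usual Lasry--Lions argument. It shows that $m_t$ is a function of $(z_t,\nu_t)$, and $\alpha_t$ can be chosen to be one too.
\end{remark}

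\begin{remark}
The bound in (i) also holds when the major player chooses a stopping time. Read action $-1$ as stopping and $Z_T=-1$ as the stopped state. If she stops before $T-1$, send her to the stopped state with no further reward. This earns $-1$, whereas continuing earns at least $1$. These new paths are therefore unreachable in a relaxed equilibrium, and the proof on the other paths is unchanged.
\end{remark}

\section{Memory of Regularized Equilibrium}\label{sect:regul}

The regularized equilibria of Game I avoid memory by storing the path in the small imbalance $G=-\lambda\operatorname{artanh}y$. We now prevent this. The bettors will strictly prefer to stay, and an oscillating reward will give the last period many stable equilibria, among which the path selects.

\emph{Game II} has the kernels and basic rewards of Section \ref{sect:betting}, with $\delta=2^{-T-3}/T$, no congestion costs, and the following changes. With $\ell(m):=4m(\sr)-1$ and $\phi(v):=\frac12\sin(2^{T+1}\pi v)$, set
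\begin{gather*}
g_{T-1}(\sr,z)=0,\qquad f_{T-1}(\sr,z,m)=-\ell(m),\qquad g_T(\sr,z)=z,\\
f^0_{T-1}(z,a,m)=a\big(\phi(\ell(m))-G(z,m)\big).
\end{gather*}

\begin{theorem}\label{thm:robust}
Let $T\ge2$, $\eps_T=2^{-T-6}/T$ and $\rho_T=\eps_T/(T+2)$. Consider any game with the initial laws and kernels of Game II whose rewards are within $\rho_T$ of those of Game II in the supremum norm. Then every $\eps_T$-equilibrium, in particular every relaxed equilibrium, has memory $2^{T-1}$. So does every $\lambda$-regularized equilibrium with $0<\lambda\le1/(16T)$.
\end{theorem}

\begin{proof}
Fix such an equilibrium, and write $\ell$ for $\ell(m_{T-1}(U_{T-1}))$.

\textbf{Step 1: The minor players.}
Replacing the rewards by those of Game II changes each advantage by at most $(T+2)\rho_T=\eps_T$. So \eqref{eq:minor} holds in Game II with tolerance $2\eps_T=\delta/4$. All values $V_t$ in Game II are at least $-1$, so nobody stops for the reward $-2$. Each cohort therefore has mass $w$, and $\nu_{T-1}(\sr)=1/2$.

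The advantage in state $\sr$ at time $T-1$ is $y-\ell$. If $\ell>y$, then $\ell>-1$ and some of these players continue. If $\ell<y$, then $\ell<1$ and some stop. Hence
\begin{equation}\label{eq:read}
|\ell-y|\le\delta/4.
\end{equation}
Let $\gamma_t$ be the fraction of cohort $(t,1)$ that continues minus the fraction of cohort $(t,-1)$ that continues. It depends on the same signs as $\beta_t$, and $G=\sum_t\gamma_tZ_t$. By \eqref{eq:adv}, a cohort with $s\beta_t\ge0$ continues entirely. So $\gamma_t=0$ means that both cohorts do. Applying \eqref{eq:adv} to the other cohort, we obtain
\begin{equation}\label{eq:cohort}
\gamma_t\beta_t\ge0,\qquad
\gamma_t\ne0\ \Longrightarrow\ |\beta_t|\ge\tfrac34\delta,\qquad
|\gamma_t|<1\ \Longrightarrow\ |\beta_t|\le\tfrac54\delta.
\end{equation}

\textbf{Step 2: The major player.}
We claim that on every path in $W_{T-1}$ and for either sign $s$,
\begin{equation}\label{eq:last}
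sy\ge-\tfrac12\quad\Longrightarrow\quad sG<s\phi(\ell)+\frac1{8T}.
\end{equation}
Let $H=\frac12(Q^0_{T-1}(u,s)-Q^0_{T-1}(u,-s))$, computed with the perturbed rewards. It is within $2\rho_T$ of $s(\phi(\ell)-G)$. In an $\eps_T$-equilibrium, $sy\ge-1/2$ implies that action $s$ is used, so $H\ge-\eps_T/2$. In a regularized equilibrium, $sy=\tanh(H/\lambda)\ge-1/2$ gives $H\ge-\lambda$. In both cases $H\ge-1/(16T)$. Since $2\rho_T<1/(16T)$, the claim follows.

\textbf{Step 3: No cohort member stops.}
Suppose otherwise, and let $t$ be the least index for which $\gamma_t$ is not identically zero. Fix the signs on which $\gamma_t$ depends so that $\gamma_t\ne0$. If $t\ge1$, choose $s$ with $s\sum_{k<t}\beta_kZ_k\ge0$. If $t=0$, choose $s$ with $s\beta_0Z_0\ge0$. Then choose the remaining signs one after another so that $s\beta_kZ_k\ge0$ for all $k\ge t$. On this path, \eqref{eq:beta} and \eqref{eq:cohort} give
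\[
s(y-y^*)\ge|\beta_t|\ge\tfrac34\delta,\qquad sG=\sum_k|\gamma_k|.
\]
In particular $sy>-1/2$, so by \eqref{eq:last},
\begin{equation}\label{eq:contra}
\sum_k|\gamma_k|<s\phi(\ell)+\frac1{8T}<1.
\end{equation}
Now \eqref{eq:cohort} yields $|\beta_k|\le5\delta/4$ for all $k$. With \eqref{eq:read}, the number $v=s(\ell-y^*)$ thus satisfies $\delta/2\le v\le2T\delta=2^{-T-2}$. Since $2^{T+1}y^*$ is an odd integer,
\[
s\phi(\ell)=-\tfrac12\sin(2^{T+1}\pi v)\le-2^{T+1}v\le-2^T\delta=-\frac1{8T}.
\]
Then \eqref{eq:contra} gives $\sum_k|\gamma_k|<0$, a contradiction.

\textbf{Step 4: Counting.}
By Step 3, $\nu_{T-1}=\bar\nu_{T-1}$ on every path. By \eqref{eq:cohort}, $|y-y^*|\le5T\delta/4<2^{-T-2}$. The values of $y^*$ are at least $2^{-T}$ apart, so $y$ is injective on $W_{T-1}$. Lemma \ref{lem:count} applies to the $2^{T-1}$ paths ending in $1$.
\end{proof}

\section{Memory of Approximate Equilibrium}\label{sect:approx}

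Consider all games with horizon $T$, $d$ minor states, rewards bounded by $1$ in absolute value, and arbitrary finite sets $S^0$ and $A$. Let $K(d,T,\eps)$ be the least $K$ such that each of them has an $\eps$-equilibrium with memory at most $K$. Define $K_{\rm unc}(d,T,\eps)$ in the same way for the games in which the major kernel does not depend on the action.

\subsection{Rounding the continuation values}

The next lemma follows the idea of \cite{KaSt}. The population is not rounded, so no modulus of continuity enters the bound.

\begin{lemma}\label{lem:upper}
For every $\eps>0$, $K(d,T,\eps)\le\lceil4T^2/\eps\rceil^{d+1}$ and $K_{\rm unc}(d,T,\eps)\le\lceil4T^2/\eps\rceil^{d}$.
\end{lemma}

\begin{proof}
Take a relaxed equilibrium $\xi$. For $t\ge1$, the vector $\mathbf V_t(u)=(V^0_t(u),V_t(\cdot,u))$ lies in $[-T,T]^{d+1}$. Partition this cube into $\lceil4T^2/\eps\rceil^{d+1}$ cells of side at most $h=\eps/(2T)$. For $1\le t<T$, call two reachable paths in $W_t$ equivalent if they have the same $z_t$, the same $\nu_t$ and the same cell. Choose one representative in each class, and let $\hat u$ be the representative of $u$. For all other paths put $\hat u=u$. Define
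\[
\chi(u)=u\ \text{ on }W_0,\qquad \chi(u,z')=\widehat{(\chi(u),z')},\qquad \xi'_t(u):=\xi_t(\chi(u)).
\]
The paths $u$ and $\chi(u)$ have the same last entry. By induction, $u$ is reachable for $\xi'$ if and only if $\chi(u)$ is reachable for $\xi$. Passing to a representative preserves $\nu_t$, so $\xi'$ is consistent. Label a reachable $u$ by the cell of $\chi(u)$. This label, $z_t$ and $\nu'_t(u)$ determine $\chi(u)$, hence also the current decisions and the next label. The memory of $\xi'$ is thus at most the number of cells.

We claim that $|\mathbf V'_t(u)-\mathbf V_t(\chi(u))|_\infty\le(T-t)h$ on all paths, and that the same bound holds for $Q^0_t$ and $C_t$. This is clear at time $T$. If it holds at time $t+1$, then
\[
|\mathbf V'_{t+1}(u,z')-\mathbf V_{t+1}(\chi(u),z')|_\infty\le(T-t-1)h+h.
\]
The rewards and kernels of $\xi'$ at $u$ are those of $\xi$ at $\chi(u)$, so the claim follows at time $t$. Hence $\xi'$ satisfies \eqref{eq:major} and \eqref{eq:minor} with tolerance $2Th=\eps$.

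If the major kernel does not depend on the action, then the differences $Q^0_t(u,a)-Q^0_t(u,a')$ do not involve $V^0_{t+1}$. The same proof then works without the coordinate $V^0_t$.
\end{proof}

\subsection{A game that tests every coordinate}

Fix $d\ge2$ and $n\ge1$, and put $\eta=1/(144d)$ and $J=\{1,\dots,n\}^{d+1}$. In \emph{Game III}, the major state first displays a target $j=(j_0,\dots,j_d)\in J$ and then forgets it. While $j$ is displayed, the players compare their continuation values with it. A discrepancy changes the population, and the later play reacts so strongly that no discrepancy can persist.

The population has only $d$ coordinates with which to correct $d+1$ values. We therefore place two of the values on one curve. Let $(\Gamma_0,\Gamma_1):[0,L_1]\to\mathbb R^2$ be the unit-speed polygonal curve through the points
\[
(2k-1,0),\quad(2k,0),\quad(2k,n+1),\quad(2k+1,n+1),\qquad k=1,\dots,n,
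\]
in this order. Note that $\Gamma_0$ is nondecreasing. Let $y^*_1(j)$ be the parameter at which the curve visits $(2j_0,j_1)$. For $2\le x\le d$, put $L_x=n+1$, $\Gamma_x(y)=y$ and $y^*_x(j)=j_x$. Each $y^*_x(j)$ is an integer in $[1,L_x-1]$, and the vector $(y^*_1(j),\dots,y^*_d(j))$ determines $j$.

Let $T=5$, $S=\{1,\dots,d\}$ and $A=\{-1,0,1\}$. Let $S^0$ be the disjoint union of $J$, $J\times A$, $\{*\}$ and $S$. Unless specified below, states do not move, stopping rewards before time $5$ are $-5n$, and all other rewards are $0$.

\begin{itemize}
\item \emph{Time $0$.} The state $Z_0=j$ is uniform on $J$, and $P_0=\frac12(\delta_1+\delta_2)$. The stopping reward in state $1$ is $\frac1d\sum_{x=1}^dj_x+4\eta$. Continuing players move to a uniform state in $S$.
\item \emph{Time $1$.} The stopping reward in state $x$ is $j_x-4\eta$. The major player receives $-|a|/8$. She moves to $*$ with probability $(2+a)/4$, and otherwise to $(j,a)$.
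\item \emph{Time $2$.} From $*$, the major state moves to a uniform $i\in S$.
\item \emph{Time $3$.} If the major state is $i\in S$, a minor player in state $i$ moves to $1$ or $2$ with equal probability, and all other minor players move to $2$.
\item \emph{Time $4$.} If the major state is in $S$, the stopping reward in state $2$ is $0$.
\item \emph{Time $5$.} In the major state $(j,a)$, the terminal rewards are $g^0=2j_0$ and $g_5(x)=j_x+4na\mathbf 1_{\{x=1\}}$. In the major state $i\in S$, write $q=4d\mu(1)$ and $y=L_i(1-4d\mu(2))^+$. The terminal rewards are
\[
g^0=d\,\Gamma_0(y)\mathbf 1_{\{i=1\}},\qquad g_5(1)=2d\,\Gamma_i(y),\qquad g_5(2)=\big[q-1+\tfrac12\sin(2\pi y)\big]_{2\eta}.
\]
\end{itemize}
The kernels do not depend on the mean field. The rewards are continuous and bounded by $4dn$.

\begin{lemma}\label{lem:lower}
Every $\eta$-equilibrium of Game III has memory at least $n^{d+1}$.
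\end{lemma}

\begin{proof}
All values $V_t$ are at least $-4n$, so nobody stops for the reward $-5n$. Fix $j\in J$. The path $u_j=(j,j,*)$ and its extensions $(u_j,i,i,i)$, $i\in S$, are reachable. Let $q_i,y_i$ be the values of $q,y$ at the end of these extensions, and put $e_i=y_i-y^*_i(j)$. Let $\kappa_0$ be the fraction of the players in state $1$ who continue at time $0$. For $x\in S$, let $\kappa_x$ be the fraction of the players in state $x$ who continue at time $1$. By \eqref{eq:forward},
\begin{equation}\label{eq:q}
q_x=2d\,\nu_2(u_j)(x)=(1+\kappa_0)\kappa_x.
\end{equation}
We will show that $q_x=1$ and $|e_x|\le1/4$ for every $x$.

\textbf{Step 1: The play after $u_j$.}
At time $4$ in branch $x$, state $2$ has mass at least $q_x/(4d)$, and its advantage is $g_5(2)$. If $y_x<L_x$, some of these players continue. If $y_x>0$ and $q_x\ge1$, the continuing mass is below $1/(4d)$, so some stop. Therefore
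\begin{align}
y_x<L_x\ &\Longrightarrow\ q_x-1+\tfrac12\sin(2\pi e_x)\ge-\eta,\label{eq:I}\\
y_x>0\text{ and }q_x\ge1\ &\Longrightarrow\ q_x-1+\tfrac12\sin(2\pi e_x)\le\eta.\label{eq:II}
\end{align}
The value of state $2$ at time $4$ lies in $[0,2\eta]$. A player in state $x$ at $u_j$ ends in state $1$ of branch $x$ with probability $1/(2d)$, and otherwise reaches state $2$ at time $4$. Hence
\begin{equation}\label{eq:V2}
V^0_2(u_j)=\Gamma_0(y_1),\qquad 0\le V_2(x,u_j)-\Gamma_x(y_x)\le2\eta.
\end{equation}

\textbf{Step 2: The major player's action reveals her value.}
Write $\alpha=\alpha_1(j,j)$, and let $p\in[1/4,3/4]$ be the resulting probability of moving to $*$. Put $D_x=C_1(x,(j,j))-j_x$. By \eqref{eq:V2},
\[
B_x\le D_x\le B_x+2\eta,\qquad\text{where}\quad
B_x:=p\big(\Gamma_x(y_x)-j_x\big)+n\big(\alpha(1)-3\alpha(-1)\big)\mathbf 1_{\{x=1\}}.
\]
We claim that
\begin{equation}\label{eq:B}
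|e_x|\le1\ \Longrightarrow\ B_x=pe_x,\qquad
|e_x|\ge1\ \Longrightarrow\ \operatorname{sgn}(e_x)B_x\ge\tfrac14.
\end{equation}
This is clear for $x\ge2$. For $x=1$, put $\zeta=\Gamma_0(y_1)-2j_0$. At the path $(j,j)$,
\[
Q^0_1(a)-Q^0_1(0)=\frac{a\zeta}4-\frac{|a|}8.
\]
Since $\eta<1/8$, condition \eqref{eq:major} gives $\alpha(s)=0$ if $s\zeta\le0$, and $\alpha(s)=1$ if $s\zeta\ge1$.

If $\zeta=0$, the point of the curve lies on the segment from $(2j_0,0)$ to $(2j_0,n+1)$, and $\alpha=\delta_0$. So $B_1=pe_1$. This case includes $|e_1|\le1$. If $\zeta\ne0$, then $\zeta$ and $e_1$ have the same sign, and there are four cases:
\begin{itemize}
\item If $0<\zeta<1$, then $\Gamma_1(y_1)=n+1$ and $\alpha(-1)=0$, so $B_1\ge p\ge1/4$.
\item If $-1<\zeta<0$, then $\Gamma_1(y_1)=0$ and $\alpha(1)=0$, so $B_1\le-p\le-1/4$.
\item If $\zeta\ge1$, then $\alpha=\delta_1$, so $B_1\ge-3n/4+n\ge1/4$.
\item If $\zeta\le-1$, then $\alpha=\delta_{-1}$, so $B_1\le n/4-3n\le-1/4$.
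\end{itemize}
This proves \eqref{eq:B}.

\textbf{Step 3: The play is close to the target.}
The advantages at times $1$ and $0$ are
\[
\Delta_1(x)=D_x+4\eta,\qquad \Delta_0(1)=\bar D-4\eta,\qquad\text{where}\quad\bar D:=\frac1d\sum_x\max\{D_x,-4\eta\}.
\]
Suppose that $D_x<-5\eta$. Then $\kappa_x=0$, so $q_x=0$, and \eqref{eq:I} forces $y_x=L_x$. Thus $e_x\ge1$, and $D_x\ge1/4$ by \eqref{eq:B}, a contradiction.

Suppose that $\bar D>5\eta$. Then $\kappa_0=1$, and $D_x>5\eta$ for some $x$. For this $x$ we have $\kappa_x=1$, so $q_x=2$, and \eqref{eq:II} forces $y_x=0$. Thus $e_x\le-1$ and $D_x\le-1/4+2\eta<0$, again a contradiction.

It follows that $-5\eta\le D_x\le5d\eta+4(d-1)\eta$, so $|B_x|\le9d\eta=1/16$ for all $x$. By \eqref{eq:B}, $B_x=pe_x$ and $|e_x|\le1/4$. In this range, $\frac12\sin(2\pi e_x)$ has the sign of $e_x$ and modulus at least $2|e_x|$.

\textbf{Step 4: The population carries no information.}
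If $\kappa_0>0$, then $\bar D\ge3\eta$, so $D_x\ge3\eta$ for some $x$. Then $\kappa_x=1$, $q_x\ge1$ and $e_x\ge B_x\ge\eta$. Now \eqref{eq:II} gives $2\eta\le\eta$, which is false. Hence $\kappa_0=0$.

If $\kappa_x<1$ for some $x\in S$, then $D_x\le-3\eta$. So $e_x\le B_x\le-3\eta$, while $q_x\le1$. Now \eqref{eq:I} gives $-6\eta\ge-\eta$, which is false. Hence $\kappa_x=1$.

By \eqref{eq:q}, all $n^{d+1}$ paths $u_j$ have the same population, and they all end in $*$. By Step 3, rounding $(y_1,\dots,y_d)$ to the nearest integer vector recovers $j$. So for any two targets, $\mu_5$ differs on some continuation $(i,i,i)$. Lemma \ref{lem:count} completes the proof.
\end{proof}

\begin{theorem}\label{thm:sharp}
For all $d\ge2$, $T\ge5$ and $0<\eps\le1/(576d^2)$,
\begin{align*}
\Big\lfloor\frac1{576\,d^2\eps}\Big\rfloor^{d+1}&\le K(d,T,\eps)\le\Big\lceil\frac{4T^2}\eps\Big\rceil^{d+1},\\
\Big\lfloor\frac1{576\,d^2\eps}\Big\rfloor^{d}&\le K_{\rm unc}(d,T,\eps)\le\Big\lceil\frac{4T^2}\eps\Big\rceil^{d}.
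\end{align*}
The lower bounds hold already for games with at most three major actions and kernels that do not depend on the mean field.
\end{theorem}

\begin{proof}
The upper bounds are Lemma \ref{lem:upper}. Take $n=\lfloor1/(576d^2\eps)\rfloor$ and divide the rewards of Game III by $4dn$. Since $4dn\eps\le\eta$, an $\eps$-equilibrium of the scaled game is an $\eta$-equilibrium of Game III, and Lemma \ref{lem:lower} applies. For $T>5$, first insert idle periods before the terminal time, in which states do not move and the stopping reward is $-5n$.

For $K_{\rm unc}$, take $A=\{0\}$ and $g^0=0$, delete the coordinate $j_0$, and define $L_1,\Gamma_1,y^*_1$ in the same way as for $x\ge2$. Then $B_x=e_x/2$ for all $x$, so \eqref{eq:B} is immediate. The rest of the proof of Lemma \ref{lem:lower} gives memory at least $n^d$.
\end{proof}

\begin{remark}
The number of major states in Game III grows as $\eps\to0$. For fixed $T$ this is unavoidable, since memory is at most $|S^0|^{T-1}$. Likewise, the tolerance $\eps_T$ in Theorem \ref{thm:robust} has to be exponentially small. The rewards of Game II are bounded by $5T$, so by Lemma \ref{lem:upper} it has an $\eps$-equilibrium with memory at most $\lceil20T^3/\eps\rceil^8$.
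\end{remark}

\begin{remark}
The lower bounds for $\eps>0$ concern Definition \ref{def:eq}. We do not claim them for the weaker notion that bounds only the expected gain from deviating. That notion lets an arbitrarily small mass of players stop against their interest, and such players could write the path into the digits of $\nu_t$.
\end{remark}

\appendix
\section{Proofs of Lemmas}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:dpp}]
Fix a profile, and let $\pi_{t+1}$ be the transition kernel of $(X,U)$. Testing the constraint of \cite[Definition 2.1]{YZZZ} with indicator functions shows that occupation measures $(\tilde\mu,\tilde m)$ are admissible exactly when
\[
\tilde\mu_0+\tilde m_0=P_0\otimes P^0_0,\qquad \tilde\mu_{t+1}+\tilde m_{t+1}=\tilde m_t\pi_{t+1},\qquad \tilde m_T:=0.
\]
The consistency condition of \cite{YZZZ} requires $\tilde m_t(x,u)=\mathbb P(U_t=u)\,m_t(u)(x)$, and likewise for $\tilde\mu$. For this pair, admissibility is \eqref{eq:forward}. By telescoping, the minor player's payoff from any admissible pair is
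\[
\mE[V_0(X_0,U_0)]-\sum_{t<T}\Big(\int(V_t-C_t)\,d\tilde m_t+\int(V_t-g_t)\,d\tilde\mu_t\Big).
\]
The integrands are nonnegative, and the integrals vanish if the player stops when first $V_t=g_t$. So the pair given by the profile is optimal exactly when \eqref{eq:minor} holds with $\eps=0$. The same identity, started at a reachable path, proves the last assertion of the lemma.

Similarly, against fixed $(m,\mu)$, a major policy earns $\mE[V^0_0(U_0)]-\sum_{t<T}\mE[V^0_t(U_t)-Q^0_t(U_t,a_t)]$, where the actions $a_t$ and the expectation follow that policy. So $\alpha$ is optimal exactly when \eqref{eq:major} holds with $\eps=0$. The Gibbs form of the regularized best response is given in \cite[Section 4]{YZZZ}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
Suppose that two of the paths have the same label. Then $F_t$ gives the same $\alpha_t$ and $m_t$ at both, and so $\mu_t$ agrees as well. By \eqref{eq:forward} and the rule $\sigma_t$, their reachable extensions by a common state have the same population and, before time $T$, the same label. By induction the profile agrees at $(u,v)$ and $(u',v)$ whenever both are reachable, contrary to the assumption.
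\end{proof}

{\small
\begin{thebibliography}{99}
\bibitem{APS} D.~Abreu, D.~Pearce and E.~Stacchetti, \emph{Toward a theory of discounted repeated games with imperfect monitoring}, Econometrica, 58 (1990), pp.~1041--1063.
\bibitem{BDT} G.~Bouveret, R.~Dumitrescu and P.~Tankov, \emph{Mean-field games of optimal stopping: a relaxed solution approach}, SIAM J. Control Optim., 58 (2020), pp.~1795--1821.
\bibitem{CDL} R.~Carmona, F.~Delarue and D.~Lacker, \emph{Mean field games of timing and models for bank runs}, Appl. Math. Optim., 76 (2017), pp.~217--260.
\bibitem{Cui} K.~Cui, G.~Dayan{\i}kl{\i}, M.~Lauri\`ere, M.~Geist, O.~Pietquin and H.~Koeppl, \emph{Learning discrete-time major-minor mean field games}, Proc. AAAI, 2024; arXiv:2312.10787.
\bibitem{DGP} C.~Daskalakis, P.~W. Goldberg and C.~H. Papadimitriou, \emph{The complexity of computing a Nash equilibrium}, SIAM J. Comput., 39 (2009), pp.~195--259.
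\bibitem{DDFX} J.~Dianetti, R.~Dumitrescu, G.~Ferrari and R.~Xu, \emph{Entropy regularization in mean-field games of optimal stopping}, arXiv:2509.18821.
\bibitem{DGMM} D.~Duffie, J.~Geanakoplos, A.~Mas-Colell and A.~McLennan, \emph{Stationary Markov equilibria}, Econometrica, 62 (1994), pp.~745--781.
\bibitem{DLT} R.~Dumitrescu, M.~Leutscher and P.~Tankov, \emph{Energy transition under scenario uncertainty: a mean-field game of stopping with common noise}, Math. Financ. Econ., 18 (2024).
\bibitem{FP} G.~Ferrari and A.~Pajola, \emph{Existence of strong randomized equilibria in mean-field games of optimal stopping with common noise}, arXiv:2507.19123.
\bibitem{HSY} F.~H\"ofer, H.~M. Soner and A.~Y{\i}lmaz, \emph{Markov perfect equilibria in discrete finite-player and mean-field games}, arXiv:2507.04540.
\bibitem{HMC} M.~Huang, R.~P. Malham\'e and P.~E. Caines, \emph{Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle}, Commun. Inf. Syst., 6 (2006), pp.~221--252.
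\bibitem{KaSt} E.~Kalai and W.~Stanford, \emph{Finite rationality and interpersonal complexity in repeated games}, Econometrica, 56 (1988), pp.~397--410.
\bibitem{KS} F.~Kubler and K.~Schmedders, \emph{Recursive equilibria in economies with incomplete markets}, Macroecon. Dyn., 6 (2002), pp.~284--306.
\bibitem{LL} J.-M. Lasry and P.-L. Lions, \emph{Mean field games}, Jpn. J. Math., 2 (2007), pp.~229--260.
\bibitem{Miao} J.~Miao, \emph{Competitive equilibria of economies with a continuum of consumers and aggregate shocks}, J. Econom. Theory, 128 (2006), pp.~274--298.
\bibitem{Nutz} M.~Nutz, \emph{A mean field game of optimal stopping}, SIAM J. Control Optim., 56 (2018), pp.~1206--1221.
\bibitem{PY} B.~Peleg and M.~E. Yaari, \emph{On the existence of a consistent course of action when tastes are changing}, Rev. Econom. Stud., 40 (1973), pp.~391--401.
\bibitem{Santos} M.~S. Santos, \emph{On non-existence of Markov equilibria in competitive-market economies}, J. Econom. Theory, 105 (2002), pp.~73--98.
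\bibitem{YZZZ} X.~Yu, J.~Zhang, K.~Zhang and Z.~Zhou, \emph{Major-minor mean field game of stopping: an entropy regularization approach}, arXiv:2501.08770.
\end{thebibliography}
}
\end{document}
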